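# Minimax Intrinsic Covariance Estimation for Sparse Riemannian Functional Data with a Rough Mean

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the pointwise minimax rate for the intrinsic covariance function of a Riemannian random process observed with noise at $m$ random times on each of $n$ subjects. Suppose the mean has Hölder smoothness $\alpha>1/2$, and the covariance has smoothness $\beta>0$ in a parallel frame along the mean. Whenever the region containing the data is not flat, the rate is
$$n^{-1/2}+(nm^2)^{-\beta/(2\beta+2)}+(nm)^{-6\alpha/(8\alpha+5)}.$$
The last term is absent in Euclidean space. It is caused by the holonomy of the unknown mean curve. The upper and lower bounds agree up to constants for all $n$ and $m$, and the rate is attainable uniformly over time up to a logarithmic factor. In particular, the rate of Shao, Lin and Yao for a twice differentiable mean and covariance remains attainable at every sampling frequency if and only if $\alpha\ge5/7$.

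## 1. Introduction

Longitudinal studies often record directions, compositions or diffusion tensors at a few irregular visits per subject. Such records are noisy samples of curves in a Riemannian manifold. Their variation is described by the covariance of the Riemannian logarithms taken at the Fréchet mean curve (Dai and Müller, 2018; Lin and Yao, 2019). When visits are sparse, this covariance is estimated by pooling subjects and smoothing, as in the Euclidean methods of Yao, Müller and Wang (2005) and Zhang and Wang (2016).

Dai, Lin and Müller (2021) carried out the smoothing in an ambient space. Shao, Lin and Yao (2022) gave an intrinsic formulation, in which the covariance takes values in a vector bundle and is differentiated by parallel transport along the mean. For a twice differentiable mean and covariance, their Theorem 4.1 bounds the pointwise squared error of a local linear estimator by
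$$O_p\Big(h_\mu^4+h_{\mathcal C}^4+\frac1n+\frac1{nmh_\mu}+\frac1{nm^2h_{\mathcal C}^2}\Big).$$
Suitable bandwidths give an error of order $n^{-1/2}+(nm^2)^{-1/3}$. Their Theorem 4.2 is the uniform counterpart.

This bound includes the whole error of the mean estimator. A bound of that form cannot fully exploit a covariance that is much smoother than the mean. The obstacle is geometric: *the frame in which the covariance is smooth depends on the path of the unknown mean.* Small loops in the mean rotate this frame, and the rotations accumulate even when the loops cannot be detected.

We find the exact cost of this effect. The argument has three components.

- First, we estimate parallel transport along the mean more accurately than the mean itself. We use an undersmoothed curve, for which the antisymmetry of curvature cancels the leading noise-induced bias.
- Second, we smooth the raw covariances over rectangles of different shapes. The remaining frame error consists of one function of each time argument, so it can be removed at a univariate cost.
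- Third, we prove a matching lower bound with loops of random sign. Reflecting a planar loop through its base point preserves its signed area, and hence its holonomy to leading order.

The closest recent work is Chang and Hu (2026), who obtain integrated minimax rates for manifold-valued functional data under mixed Sobolev conditions. They show that a rough mean has a first-order effect on centering, correct for it, and prove sharpness in constant-curvature settings. Their smoothness conditions apply after geodesic transport to a fixed anchor, so the frame at time $t$ depends only on the mean at $t$. For a rough mean, such conditions generally change with the anchor. We use the intrinsic regularity of Shao, Lin and Yao, and neither set of results contains the other. In our analysis the centering bias is of smaller order than the holonomy term.

For real-valued data with known mean, Yan and Yao (2026) prove that the first two terms of our rate are optimal under integrated loss over bivariate approximation classes. To our knowledge, the third term is new.

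Several tools are borrowed. Unrolling data along a curve goes back to Jupp and Kent (1987). Undersmoothing and random-sign mixtures are standard for quadratic functionals (Bickel and Ritov, 1988). Our combination of rectangles is a variant of the construction of Smolyak (1963), and the uniform bound uses the median selection of Nemirovski and Yudin (1983). Chang and Hu also use binwise Fréchet means, sample splitting, hyperbolic crosses and median selection.

We treat the random design with bounded data and known smoothness orders. The deterministic and hybrid designs of Shao, Lin and Yao are not considered.

Section 2 gives the model, Section 3 the estimator, and Section 4 the results. All proofs are in the Supplementary Material that follows the references.

## 2. Covariance along a rough mean

### 2.1. Preliminaries

Let $\mathcal M$ be a complete connected smooth Riemannian manifold of dimension $d$. Write $d_{\mathcal M}$ for its distance and $R(u,v)=\nabla_u\nabla_v-\nabla_v\nabla_u-\nabla_{[u,v]}$ for its curvature. Let $\mathcal Q$ be an open geodesically convex set on which $(p,q)\mapsto\mathrm{Log}_pq$ is smooth. Parallel transport along the minimizing geodesic from $p$ to $q$ is denoted by $\mathcal P_p^q$.

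Fix compact sets $\mathcal K$ and $\mathcal K_1$ with $\mathcal K\subset\operatorname{int}\mathcal K_1$ and $\mathcal K_1\subset\mathcal Q$, and a point $o\in\operatorname{int}\mathcal K$. We identify $p\in\mathcal Q$ with $\mathrm{Log}_op\in T_o\mathcal M=\mathbb R^d$. Then $|p-q|\asymp d_{\mathcal M}(p,q)$ on $\mathcal K_1$.

Tangent vectors are represented in the orthonormal frame obtained by geodesic transport from $o$. Transports are therefore orthogonal matrices, and $\mathcal P_o^p=I$. The exceptions are velocities of curves and the two arguments of the matrix $R_p(\cdot,\cdot)$, which are coordinate vectors. For matrices, $|\cdot|$ is the Frobenius norm.

Parallel transport along a smooth curve $\gamma$, from time $0$ to time $x$, is a matrix $U_\gamma(x)$ solving a differential equation driven by $\gamma$. We use the following standard consequence of the theory of Young differential equations (Lyons, 1994; Friz and Victoir, 2010, Chapter 10).

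> For $1/2<\alpha\le1$, this equation has a unique solution for every $\alpha$-Hölder curve in $\mathcal K_1$. The solution is $\alpha$-Hölder, uniformly over curves with bounded Hölder constants. If $\gamma_j\to\gamma$ uniformly with bounded $\alpha$-Hölder constants, then $U_{\gamma_j}\to U_\gamma$ uniformly.

This is why we require $\alpha>1/2$. For rougher curves, transport need not be determined by the curve.

### 2.2. Riemannian functional data

Let $X$ be an $\mathcal M$-valued process on $[0,1]$ with Fréchet mean $\mu(t)$. Put $Z(t)=\mathrm{Log}_{\mu(t)}X(t)$, which has mean zero. For independent copies $X_1,\dots,X_n$, we observe pairs $(T_{ij},Y_{ij})$, $1\le j\le m$, with
$$\mathrm{Log}_{\mu(T_{ij})}Y_{ij}=Z_i(T_{ij})+\varepsilon_{ij}.$$
Given the times and trajectories, the errors are independent and centered, and the law of $\varepsilon_{ij}$ depends only on $T_{ij}$. We write $Y(t)$ for a generic observation at time $t$. Throughout, $n,m\ge2$.

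### 2.3. The covariance function and its regularity

The covariance vector bundle has fibers $\mathbb L(p,q)=T_p\mathcal M\otimes T_q\mathcal M$. We represent $u\otimes v$ by $uv^\top$. The covariance function and its expression in a parallel frame are
$$\mathcal C(s,t)=\mathbf E\{Z(s)Z(t)^\top\}\in\mathbb L(\mu(s),\mu(t)),\qquad \Gamma(s,t)=U_\mu(s)^\top\mathcal C(s,t)U_\mu(t).$$
For a differentiable mean, the partial derivatives of $\Gamma$ represent the covariant derivatives of $\mathcal C$ defined by Shao, Lin and Yao. We therefore impose smoothness on $\Gamma$.

We also use their loss. For $A\in\mathbb L(p,q)$ and $A'\in\mathbb L(p',q')$, put
$$\mathcal L(A,A')=\big|\mathcal P_p^{p'}A(\mathcal P_q^{q'})^\top-A'\big|.$$
An estimator of $\mathcal C(s,t)$ may have any data-dependent base points in $\mathcal Q$.

For $\alpha>0$ and $k=\lceil\alpha\rceil-1$, let $\mathcal H(\alpha,L)$ be the class of functions on $[0,1]$ whose derivatives of orders $1,\dots,k$ are bounded by $L$ and whose $k$th derivative is $(\alpha-k)$-Hölder with constant $L$.

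## 3. Estimation

Let $\alpha>1/2$ and $\beta>0$ be the smoothness orders of $\mu$ and $\Gamma$. Suppose the design density lies between $1/L_0$ and $L_0$. Define
$$r=r(n,m)=\max\big\{n^{-1/2},\ (nm^2)^{-\beta/(2\beta+2)},\ (nm)^{-6\alpha/(8\alpha+5)}\big\}.\tag{1}$$
A weighted geometric mean of the first two terms is $(nm)^{-\beta/(2\beta+1)}$. The third term is thus redundant when $\alpha\ge5\beta/(4\beta+6)$. If $\alpha\ge5/4$, we replace it by $\max\{1,5\beta/(4\beta+6)\}$. This enlarges the Hölder class and leaves $r$ unchanged. In constructing and analyzing the estimator, we may therefore assume $1/2<\alpha<5/4$.

With $\bar\alpha=\min(\alpha,1)$, define
$$\tau^6=\max\{n^{-1/2},(nm)^{-6\alpha/(8\alpha+5)}\},\qquad h=\frac1{n\tau^8},\qquad \rho=\tau^\nu,$$
$$\nu=\Big(8+\frac5\alpha\Big)\frac{\bar\alpha}{1+\bar\alpha}\in\Big(6,\frac{13}2\Big],\qquad \vartheta=\frac{10\alpha-5}{16\alpha+10}\in\Big(0,\frac14\Big).$$
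Fix the target point $(s_1,s_2)=(s,t)$. The index $e\in\{1,2\}$ refers to its two arguments.

**Selecting pairs.** For a local time $x\in[0,2]$, put $\iota_e(x)=s_e+x/(4m)$ if $s_e\le1/2$, and $\iota_e(x)=s_e-x/(4m)$ otherwise. Write $\mu_e=\mu\circ\iota_e$.

Call a subject usable if one of its visits with $j\le\lfloor m/2\rfloor$ lies in $\iota_1([0,2])$ and one of its other visits lies in $\iota_2([0,2])$. From each half, retain the qualifying visit of smallest index. Denote the retained local times and responses by $(x_{ie},Y_i^e)$.

A subject is usable with probability at least $p_0=\{1-\exp(-1/(6L_0))\}^2$. Set $n'=\lfloor p_0n/6\rfloor$, and divide the first $3n'$ usable subjects into three groups of size $n'$.

**Estimating the mean.** Divide $[0,2]$ into $\lceil2n\rho\rceil$ bins of equal length $h_0$. For $g=1,2$, define a step function $\tilde\mu_e^{(g)}$. On each bin it minimizes, over $\mathcal K_1$, the sum of squared distances to those responses $Y_i^e$ of group $g$ whose times fall in the bin.

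Take a smooth kernel $K$ supported in $[0,1]$, with $\int K=1$ and $\int vK(v)\,dv=\int v^2K(v)\,dv=0$. Put
$$\hat\mu_e(x)=\int K(v)\,\tilde\mu_e^{(1)}(x+hv)\,dv,\qquad0\le x\le1.$$

**Transporting residuals.** For a subject of group 3 with $x=x_{ie}\le1$, put
$$V_{ie}=U_{\hat\mu_e}(x)^\top\,\mathcal P_{\tilde\mu_e^{(2)}(x)}^{\hat\mu_e(x)}\,\mathrm{Log}_{\tilde\mu_e^{(2)}(x)}Y_i^e\ \in T_{\hat\mu_e(0)}\mathcal M.$$
Thus group 1 supplies the transport and group 2 supplies the centering.

**Smoothing.** Let $\mathbf p(x)=(1,x,\dots,x^{\lceil\beta\rceil-1})^\top1_{[0,1]}(x)$. Let $2c_0$ be the smallest eigenvalue of $(2L_0^2)^{-1}\int\mathbf p\mathbf p^\top$. With sums over group 3, put
$$\hat M_{e,u}=\frac1{n'u}\sum_i\mathbf p(x_{ie}/u)\mathbf p(x_{ie}/u)^\top.$$
Set $\hat\theta_{e,u}=\hat M_{e,u}^{-1}\mathbf p(0)$ if $\hat M_{e,u}\succeq c_0I$, and $\hat\theta_{e,u}=0$ otherwise. For $0<u,w\le1$, define
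$$\hat S(u,w)=\frac1{n'uw}\sum_i\{\hat\theta_{1,u}^\top\mathbf p(x_{i1}/u)\}\{\hat\theta_{2,w}^\top\mathbf p(x_{i2}/w)\}\,V_{i1}V_{i2}^\top.$$
Choose
$$J=\lceil\log_2(\sqrt n\,r)\rceil,\qquad b=2^{-J},\qquad u_j=b2^{-j},\qquad w_j=b\,2^{j+\vartheta\min(j,J-j)}.$$
The estimator $\hat{\mathcal C}(s,t)\in\mathbb L(\hat\mu_1(0),\hat\mu_2(0))$ is the projection of
$$\hat S(b,b)+\sum_{j=1}^J\big\{\hat S(u_j,w_j)-\hat S(u_{j-1},w_j)+\hat S(w_j,u_j)-\hat S(w_j,u_{j-1})\big\}\tag{2}$$
onto the centered ball of radius $\operatorname{diam}(\mathcal K)^2$. If there are too few usable subjects, a bin is empty, or some $\hat\mu_e$ leaves $\mathcal K_1$, we return $0\in\mathbb L(o,o)$.

The estimator uses the reference point $o$, but it requires no embedding and does not depend on the basis of $T_o\mathcal M$.

## 4. Asymptotic properties

Fix $L>0$, $L_0\ge1$ and $\kappa\in(0,1)$.

**Assumption 4.1 (Random design).** The $T_{ij}$ are i.i.d. and independent of the trajectories. Their density lies between $1/L_0$ and $L_0$.

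**Assumption 4.2 (Geometry).** For every $t$, the points $\mu(t)$, $X(t)$ and $Y(t)$ lie in $\mathcal K$ almost surely. The function $F(y,t)=\mathbf E\,d_{\mathcal M}^2(y,Y(t))$ satisfies
$$F(y,t)-F(\mu(t),t)\ge\kappa\,d_{\mathcal M}^2(y,\mu(t)),\qquad y\in\mathcal K_1.$$

**Assumption 4.3 (Smoothness).** $\mu\in\mathcal H(\alpha,L)$, and $\Gamma(\cdot,t)\in\mathcal H(\beta,L)$ for every $t$.

Let $\mathscr F(\alpha,\beta)$ be the class of laws satisfying these assumptions. The random-design setting of Shao, Lin and Yao corresponds to $\alpha=\beta=2$. They also require two time derivatives of the Fréchet function, whereas here it may be discontinuous in time.

Constants in $\lesssim$, $\asymp$ and $O(\cdot)$ never depend on $n,m,s,t$ or the law in $\mathscr F(\alpha,\beta)$. We write $\|\xi\|_\ell=(\mathbf E|\xi|^\ell)^{1/\ell}$ for fixed $\ell\ge2$.

### 4.1. Transport along the mean function

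To compare transport along two curves, define the orthogonal matrix
$$Q[\gamma,\tilde\gamma](x)=U_{\tilde\gamma}(x)^\top\,\mathcal P_{\gamma(x)}^{\tilde\gamma(x)}\,U_\gamma(x).$$
We use the classical relation between holonomy and curvature in the following form.

**Lemma 4.1.**

(a) For $p,q,p'\in\mathcal K_1$, we have $|\mathcal P_q^{p'}\mathcal P_p^q-\mathcal P_p^{p'}|\lesssim|p-q|\,|q-p'|$.

(b) Let $\gamma$ and $\tilde\gamma=\gamma+\delta$ be $C^1$ curves in $\mathcal K_1$. Then $Q=Q[\gamma,\tilde\gamma]$ satisfies $Q'=Q\Omega$ with $\Omega=U_\gamma^\top\Theta U_\gamma$. Here $\Theta(x)$ depends only on the positions and velocities of the two curves at $x$, and
$$\Theta=R_\gamma\big(\delta,\gamma'+\tfrac12\delta'\big)+O\{|\delta|^2(|\gamma'|+|\delta'|)\}.$$
Consequently, for $x\le y$,
$$|Q(y)-Q(x)|\le\int_x^y|\Omega|,\qquad\Big|Q(y)-Q(x)-Q(x)\int_x^y\Omega\Big|\le\Big(\int_x^y|\Omega|\Big)^2.\tag{3}$$

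Put $Q_e=Q[\mu_e,\hat\mu_e]$ and $D_e(x)=Q_e(0)^\top Q_e(x)-I$. Then $I+D_e(x)$ is the holonomy of the loop formed by the true and estimated means over $[0,x]$, joined by geodesics at their ends.

**Proposition 4.1.** Suppose Assumptions 4.1–4.3 hold with $1/2<\alpha<5/4$, and let $\lambda=n\tau^{18}$. There is an event $E$ with $\Pr(E^c)\lesssim n^{-2}$ such that, for $x\in[0,1]$,
$$\big\|1_E\{\hat\mu_e(x)-\mu_e(x)\}\big\|_\ell\lesssim\tau^4,\qquad\|1_ED_e(x)\|_\ell\lesssim\tau^6+\lambda x.$$

### 4.2. Covariance function

**Theorem 4.1 (Upper bound).** For $\alpha>1/2$ and $\beta>0$,
$$\sup_{\mathscr F(\alpha,\beta)}\ \sup_{s,t\in[0,1]}\mathbf E\,\mathcal L^2\{\hat{\mathcal C}(s,t),\mathcal C(s,t)\}\lesssim\frac1n+(nm^2)^{-\beta/(\beta+1)}+(nm)^{-12\alpha/(8\alpha+5)}.$$

**Theorem 4.2 (Lower bound).** Let $\alpha>1/2$ and $\beta>0$. Suppose the curvature tensor is nonzero at some interior point of $\mathcal K$. Then, for every $(s,t)\in[0,1]^2$,
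$$\inf_{\hat A}\sup_{\mathscr F(\alpha,\beta)}\mathbf E\,\mathcal L^2\{\hat A,\mathcal C(s,t)\}\gtrsim r^2(n,m).$$
For the integrated loss,
$$\inf_{\hat A}\sup_{\mathscr F(\alpha,\beta)}\mathbf E\iint\mathcal L^2\{\hat A(s,t),\mathcal C(s,t)\}\,ds\,dt\gtrsim\frac1n+(nm)^{-12\alpha/(8\alpha+5)}.$$

Thus $r(n,m)$ is the pointwise minimax rate. It is also the integrated minimax rate whenever the second term of (1) does not dominate. The third term already arises for rank-one processes with constant $\Gamma$ and a known smooth noise density.

**Corollary 4.1.** Under the conditions of Theorem 4.2, the pointwise minimax rate has the following properties.

(a) It is of order $n^{-1/2}+(nm^2)^{-\beta/(2\beta+2)}$ for all $n,m$ if and only if $\alpha\ge5\beta/(4\beta+6)$. In particular, $\alpha\ge5/4$ suffices for every $\beta$.

(b) It is of order $n^{-1/2}$ if and only if $m\gtrsim n^{\max\{1/(2\beta),\,(5-4\alpha)/(12\alpha)\}}$.

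(c) For $\beta=2$, it is of order $n^{-1/2}+(nm^2)^{-1/3}$ for all $n,m$ if and only if $\alpha\ge5/7$. For bounded $m$, every $\alpha>1/2$ suffices.

The exponent $6\alpha/(8\alpha+5)$ exceeds the exponent $\alpha/(2\alpha+1)$ of mean estimation. For example, take bounded $m$, a Lipschitz mean and $\beta\ge12$. The rate for the mean is $n^{-1/3}$, while the rate for the covariance is $n^{-6/13}$. Further smoothness of the covariance does not improve it.

The threshold $5/4$ agrees formally with the threshold $2k+1/4$ of Bickel and Ritov (1988) for a quadratic functional of the $k$th derivative. Signed area corresponds to $k=1/2$.

**Remark 4.1.** For $\mathcal M=\mathbb R^d$, the third term can be deleted, because the mean has only a second-order effect (compare Hall and Carroll, 1989). Take $\rho=n^{-1/2}$ and $V_{ie}=Y_i^e-\tilde\mu_e^{(2)}(x_{ie})$. Lemma S.2.1 gives $\|\eta_e(x)\|_4\lesssim n^{-1/4}$ for $\eta_e=\tilde\mu_e^{(2)}-\mu_e$. The conditional bias of $V_{i1}V_{i2}^\top$ is $\eta_1\eta_2^\top$. By Step 1 of the proof of Theorem 4.1 and Taylor's theorem, $\hat S(b,b)$ has error $O\{(b/m)^\beta+(nb^2)^{-1/2}\}$. Optimizing over $b\le1$ gives the first two terms of (1).

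**Theorem 4.3 (Uniform bound).** For $\alpha>1/2$ and $\beta>0$, there are estimators $\check\mu$ and $\check{\mathcal C}(s,t)\in\mathbb L(\check\mu(s),\check\mu(t))$ such that
$$\sup_{\mathscr F(\alpha,\beta)}\mathbf E\sup_{s,t}\mathcal L^2\{\check{\mathcal C}(s,t),\mathcal C(s,t)\}\lesssim r^2(n/\log n,\,m).$$

For $\beta=2$ and any $\alpha\ge5/7$, this bound is $\log n/n+\{\log n/(nm^2)\}^{2/3}$. That is the bound given by Theorem 4.2 of Shao, Lin and Yao for $\alpha=2$ with optimal bandwidths. On a nonflat region, our uniform rate is within a factor $\sqrt{\log n}$ of optimal. We do not determine the sharp logarithm.

# Supplementary Material

When applying Taylor's theorem, we multiply smooth functions by cutoffs supported in $\mathcal Q$ and equal to one near $\mathcal K_1$. They then extend to Euclidean space with bounded derivatives.

We repeatedly use the Marcinkiewicz–Zygmund inequality in the form
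$$\Big\|\sum_l\xi_l\Big\|_\ell\lesssim\Big(\sum_l\|\xi_l\|_\ell^2\Big)^{1/2}\tag{S.1}$$
for independent centered random elements of a Hilbert space.

## S.1. Proofs of Main Results

### Proof of Lemma 4.1

The matrix in (a) is smooth in $(p,q,p')$. It vanishes when $p=q$ and when $p'=q$. Integrating its mixed derivative in $p$ and $p'$ gives the bound.

For (b), put $c(u,x)=\mathrm{Exp}_{\gamma(x)}\{u\,\mathrm{Log}_{\gamma(x)}\tilde\gamma(x)\}$ and $G_u=\mathcal P_{\gamma(x)}^{c(u,x)}$. For a fixed vector $v$, let $V(u,x)=G_uU_\gamma(x)v$. Then $\nabla_uV=0$ and $\nabla_xV(0,x)=0$. Hence $\nabla_u\nabla_xV=R_c(\partial_uc,\partial_xc)V$. Integrating in $u$ gives
$$\nabla_xV(1,x)=G_1\Theta U_\gamma v,\qquad\Theta=\int_0^1G_u^\top R_c(\partial_uc,\partial_xc)G_u\,du.$$
Since $Qv=U_{\tilde\gamma}^\top V(1,\cdot)$, we obtain $Q'=QU_\gamma^\top\Theta U_\gamma$.

The smooth function $\mathrm{Exp}_p(u\mathrm{Log}_pq)-p-u(q-p)$ vanishes to second order on $p=q$. Therefore
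$$\partial_uc=\delta+O(|\delta|^2),\qquad\partial_xc=\gamma'+u\delta'+O\{|\delta|(|\gamma'|+|\delta'|)\}.$$
Also $G_u=I+O(|\delta|)$ and $R_c=R_\gamma+O(|\delta|)$. These give the expansion of $\Theta$. Integrating $Q'=Q\Omega$ once and twice, and using orthogonality of $Q$, gives (3). ∎

### Proof of Proposition 4.1

We may assume that $n$ is large. Since $(nm)^{-1}\le\tau^{8+5/\alpha}$, $n^{-1/2}\le\tau^6\le n^{-6\alpha/(8\alpha+5)}$ and $h_0\le1/(n\rho)$, we have
$$(h/m)^\alpha\le\tau^5,\quad(h/m)^{\bar\alpha}\le\tau^4,\quad(h_0/m)^{\bar\alpha}\le\rho,\quad h_0\le h\le1,\quad\lambda=\tau^{10}/h\le n^{-2\vartheta}.\tag{S.2}$$
Put $a=h\tau^{-4}$, so that $\lambda a=\tau^6$.

*Step 1. The bin means.* Given which subjects are usable, their retained pairs are i.i.d. The two local times of a pair are independent, with densities $f_1,f_2$ between $1/(2L_0^2)$ and $L_0^2/2$.

We have $h_0\asymp1/(n\rho)$ and $1/\rho\ge n^{1/3}$. By binomial tail bounds, outside an event of probability $O(n^{-2})$ there are enough usable subjects, and every bin contains at least a constant times $1/\rho$ times from each of groups 1 and 2. We condition on the usable subjects and on the retained times of these two groups, and assume that these properties hold.

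For fixed $e$ and $g$, the bin means $\tilde p_l$ are now independent. Let $p_l$ be the value of $\mu_e$ at the left end of bin $l$. Lemma S.2.1 and (S.2) give
$$\|\tilde p_l-p_l\|_\ell\lesssim\rho^{1/2},\qquad|\mathbf E\tilde p_l-p_l|\lesssim\rho.$$
For the analysis, replace $\tilde p_l$ by $p_l$ whenever their distance exceeds a small fixed constant. By Markov's inequality with large $\ell$, the probability of any replacement is $O(n^{-2})$. Independence and both bounds are preserved, and $\hat\mu_e$ now stays in $\mathcal K_1$.

It suffices to prove the proposition, without $1_E$, for these modified variables under the conditional law. We use the same convention in the proof of Theorem 4.1.

Let $\eta=\tilde\mu_e^{(g)}-\mu_e$. On bin $l$ we have $\eta(x)=\mathbf E\eta(x)+\xi_l$, where $|\mathbf E\eta(x)|\lesssim\rho$. The $\xi_l$ are independent and centered, with $\|\xi_l\|_\ell\lesssim\rho^{1/2}$.

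Suppose $\phi(x)$ is a deterministic linear map, supported on an interval of length $u$, with $|\phi|\lesssim1/u$. Its integrals $c_l$ over the bins satisfy $\sum_l|c_l|^2\lesssim h_0/u$. By (S.1),
$$\Big\|\int\phi(x)\eta(x)\,dx\Big\|_\ell\lesssim\rho+(nu)^{-1/2}.\tag{S.3}$$

For the rest of this proof, drop the index $e$ and take $g=1$. Put $\gamma_j(x)=\int K(v)\mu(x+2^{-j}hv)\,dv$. Then $|\gamma_j-\mu|\lesssim2^{-j\alpha}\tau^5$ and $|\gamma_0'|\lesssim\tau^4/h$.

*Step 2. Comparing $\gamma_0$ with $\hat\mu$.* Let $\delta=\hat\mu-\gamma_0$, so that
$$\delta(x)=\int K(v)\eta(x+hv)\,dv,\qquad\delta'(x)=-\frac1h\int K'(v)\eta(x+hv)\,dv.$$
By Step 1,
$$\|\delta\|_\ell+h\|\delta'\|_\ell\lesssim\tau^4,\qquad|\mathbf E\delta|+h|\mathbf E\delta'|\lesssim\rho.$$
The centered parts of $\delta$ and $\delta'$ are combinations of the $\xi_l$ with scalar coefficients. Independence and the identity $R(\xi_l,\xi_l)=0$ therefore imply
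$$\mathbf E\,R_{\gamma_0}(\delta,\delta')=R_{\gamma_0}(\mathbf E\delta,\mathbf E\delta').$$
Apply Lemma 4.1(b) to $Q=Q[\gamma_0,\hat\mu]$. We obtain
$$\|\Omega\|_\ell\lesssim\tau^8/h,\qquad|\mathbf E\Omega|\lesssim(\rho\tau^4+\rho^2+\tau^{12})/h\lesssim\lambda.$$

Because $\gamma_0$ is deterministic, $\Omega(x)$ depends only on the bins meeting $[x,x+h]$. Cut an interval $[x,y]$ of length at most $a$ into $O(\tau^{-4})$ consecutive pieces of length $h$, the last possibly shorter. The integrals of $\Omega$ over these pieces split into five families, each consisting of independent variables. By (S.1),
$$\Big\|\int_x^y\Omega\Big\|_\ell\lesssim\lambda a+\tau^{-2}\tau^8\lesssim\tau^6,\qquad\Big\|\int_x^y|\Omega|\Big\|_{2\ell}^2\lesssim\tau^8.$$
Thus (3) gives $\|Q(y)-Q(x)\|_\ell\lesssim\tau^6$. Summing over consecutive intervals yields
$$\|Q[\gamma_0,\hat\mu](x)-Q[\gamma_0,\hat\mu](0)\|_\ell\lesssim\tau^6+\lambda x.\tag{S.4}$$

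*Step 3. Comparing $\mu$ with $\gamma_0$.* We show that
$$|Q[\mu,\gamma_0](x)-Q[\mu,\gamma_0](0)|\lesssim\tau^6+\lambda x.\tag{S.5}$$

Suppose first that $\alpha\le1$. Then $|\gamma_j'|\lesssim2^{j(1-\alpha)}\tau^5/h$. By Lemma 4.1(b), the derivative of $Q[\gamma_{j+1},\gamma_j]$ is $O(2^{-j(2\alpha-1)}\lambda)$. By Lemma 4.1(a),
$$Q[\mu,\gamma_j]=Q[\gamma_{j+1},\gamma_j]\,Q[\mu,\gamma_{j+1}]+O(2^{-2j\alpha}\tau^{10}).$$
The increment of $Q[\mu,\gamma_j]$ over $[0,x]$ therefore exceeds that of $Q[\mu,\gamma_{j+1}]$ in norm by at most $O\{2^{-j(2\alpha-1)}(\tau^{10}+\lambda x)\}$. The continuity statement in Section 2.1 gives $Q[\mu,\gamma_j]\to I$. Summing over $j$ proves (S.5).

Now suppose that $1<\alpha<5/4$, and put $\delta=\gamma_0-\mu$. Then $|\delta|+h|\delta'|\lesssim\tau^5$ and $|\mu'|\lesssim\tau^4/h$. Lemma 4.1(b) gives
$$\Omega=g\,\delta+O(\lambda),\qquad g(x)v=U_\mu(x)^\top R_{\mu(x)}(v,\mu'(x))U_\mu(x).$$
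The linear map $g$ is $O(\tau^4/h)$. Its oscillation on an interval of length $h$ is
$$O(m^{-\alpha}h^{\alpha-1}+h/m^2)=O(\tau^5/h).$$
Its linear interpolant $\bar g$ on a regular grid of mesh of order $h$ thus satisfies $|g-\bar g|+h|\bar g'|\lesssim\tau^5/h$.

Moreover, $\delta=\Delta'$, where
$$\Delta(x)=\int K(v)\int_0^{hv}\mu(x+z)\,dz\,dv.$$
The two vanishing moments of $K$ give $|\Delta|\lesssim h\tau^5$. For $0\le y-x\le a$, integration by parts yields
$$\int_x^yg\delta=\int_x^y(g-\bar g)\delta+[\bar g\Delta]_x^y-\int_x^y\bar g'\Delta=O(\lambda a+\tau^9)=O(\tau^6).$$
Also $\int_x^y|\Omega|\lesssim a\tau^9/h=\tau^5$. Applying (3) on consecutive intervals proves (S.5).

Finally, Lemma 4.1(a) gives
$$Q[\mu,\hat\mu]=Q[\gamma_0,\hat\mu]\,Q[\mu,\gamma_0]+O(\tau^5|\hat\mu-\gamma_0|).$$
The proposition follows from (S.4), (S.5) and $\|\hat\mu-\gamma_0\|_\ell\lesssim\tau^4$. ∎

### Proof of Theorem 4.1

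The final projection cannot increase the loss, and it makes the loss bounded. Small $n$ and events of probability $O(n^{-2})$ are therefore harmless. We analyze (2) under the convention of the preceding proof. The tuning parameters satisfy
$$(nb^2)^{-1/2}\le2r,\quad(b/m)^\beta\le r,\quad\lambda b^2\le\tau^6\le r,\quad2^J\le2\sqrt n,\quad w_j\le2^{-3(J-j)/4}.\tag{S.6}$$

*Step 1. Sampling error.* Transporting the estimator to $\mathbb L(\mu(s),\mu(t))$ replaces $V_{ie}$ by $W_{ie}=Q_e(0)^\top V_{ie}$. We make this replacement in $\hat S$. Define the bounded function
$$H(x,y)=\mathbf E(W_{i1}W_{i2}^\top\mid x_{i1}=x,\ x_{i2}=y,\ \text{groups 1 and 2}).$$
Let $M_{e,u}=\mathbf E\hat M_{e,u}\succeq2c_0I$ and $\theta_{e,u}=M_{e,u}^{-1}\mathbf p(0)$. Define the signed measure
$$\pi_u^e(dx)=u^{-1}\theta_{e,u}^\top\mathbf p(x/u)f_e(x)\,dx.$$
It is supported in $[0,u]$ and has density $O(1/u)$. It integrates each polynomial of degree less than $\beta$ to its value at zero.

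The vector $\hat\theta_{e,u}$ is bounded, and $|\hat\theta_{e,u}-\theta_{e,u}|\lesssim|\hat M_{e,u}-M_{e,u}|$ in both cases of its definition. Hence $\|\hat\theta_{e,u}-\theta_{e,u}\|_2\lesssim(nu)^{-1/2}$.

Expand $\hat S(u,w)$ in the entries of $\hat\theta_{1,u}$ and $\hat\theta_{2,w}$. Given groups 1 and 2, each coefficient is an i.i.d. average with bounded mean and variance $O(1/(nuw))$. It follows that
$$\|\hat S(u,w)-(\pi_u^1\otimes\pi_w^2)H\|_2\lesssim(nuw)^{-1/2}.$$
Summing over the pairs $(u,w)$ in (2), we get
$$\sum_{(u,w)}(nuw)^{-1/2}\lesssim r\sum_{j=0}^J2^{-\vartheta\min(j,J-j)/2}\lesssim r.\tag{S.7}$$
Let $\Lambda$ be the signed measure obtained from (2) by replacing $\hat S(u,w)$ with $\pi_u^1\otimes\pi_w^2$. It remains to bound $\Lambda H-\mathcal C(s,t)$.

*Step 2. Centering error.* Write $\eta_e=\tilde\mu_e^{(2)}-\mu_e$. Lemma 4.1(a) and a Taylor expansion of $p\mapsto\mathcal P_p^{\mu_e}\mathrm{Log}_pY$ give
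$$W_{ie}=(I+D_e)U_{\mu_e}^\top\{\mathrm{Log}_{\mu_e}Y_i^e+B(\mu_e,Y_i^e)\eta_e\}+O(|\eta_e|^2+|\eta_e||\hat\mu_e-\mu_e|).$$
Here $B$ is bounded, and all functions are evaluated at $x_{ie}$.

Put $\Gamma_*(x,y)=U_\mu(s)\Gamma(\iota_1(x),\iota_2(y))U_\mu(t)^\top$, so that $\Gamma_*(0,0)=\mathcal C(s,t)$. The two retained visits are distinct, so their errors are conditionally independent. Consequently,
$$H(x,y)=\{I+D_1(x)\}\Gamma_*(x,y)\{I+D_2(y)\}^\top+\Xi_1(x,y)\eta_1(x)+\Xi_2(x,y)\eta_2(y)+\mathcal R(x,y).$$
The bounded linear maps $\Xi_e$ depend only on group 1, and $\|\mathcal R(x,y)\|_2\lesssim\rho+\rho^{1/2}\tau^4\lesssim\rho$.

Condition on group 1 and apply (S.3) to group 2. The integral of the last three terms against $\pi_u^1\otimes\pi_w^2$ has $L^2$ norm $O\{\rho+(nuw)^{-1/2}\}$. By (S.7), their total contribution is $O(\rho\log n+r)$. This is $O(r)$, because $\nu>6$ and $\tau^6\le n^{-1/3}$.

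*Step 3. Smoothing bias and holonomy.* The remaining term is
$$\Gamma_*+D_1\Gamma_*+\Gamma_*D_2^\top+D_1\Gamma_*D_2^\top.$$
Polynomial reproduction gives
$$\Big|\int\Gamma_*(x,y)\,\pi_u^1(dx)-\Gamma_*(0,y)\Big|\lesssim(u/m)^\beta.$$
The same holds in the second argument, since $\Gamma(s,t)=\Gamma(t,s)^\top$. Therefore
$$|\Lambda\Gamma_*-\mathcal C(s,t)|\lesssim\sum_{j=0}^J(u_j/m)^\beta\lesssim r.$$

Next write
$$D_1(x)\Gamma_*(x,y)=D_1(x)\Gamma_*(x,0)+\Psi(x,y).$$
On functions of $x$ alone, $\Lambda$ telescopes to $\pi_{u_J}^1$, where $u_J=b^2$. By Proposition 4.1, the first summand contributes $O(\tau^6+\lambda b^2)=O(r)$ in $L^2$. For the second, integrating first in $y$ gives
$$\|(\pi_u^1\otimes\pi_w^2)\Psi\|_2\lesssim(\tau^6+\lambda u)(w/m)^\beta.$$
The pairs $(b,b)$, $(w_j,u_j)$ and $(w_j,u_{j-1})$ contribute $O\{\sum_j(u_j/m)^\beta\}=O(r)$. The other pairs contribute at most a constant times
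$$\tau^6\sum_jw_j^\beta+\lambda\sum_ju_j(w_j/m)^\beta.$$
The first term is $O(\tau^6)$ by (S.6). For the second there are two cases.

- If $\beta\le3/2$, use $w_j\le b2^{5j/4}$. The term is at most $\lambda r\sum_{j\le J}b2^j\lesssim r$.
- If $\beta>3/2$, use $u_j=b^22^{J-j}$ and (S.6). The term is at most $\lambda b^2\sum_{j\le J}2^{-(J-j)/8}\lesssim r$.

Thus $\|\Lambda(D_1\Gamma_*)\|_2\lesssim r$. The term $\Gamma_*D_2^\top$ is treated symmetrically.

Finally, each of the $O(\log n)$ pairs in (2) has $uw\lesssim b^2n^{\vartheta/4}$. Proposition 4.1 with $\ell=4$ yields
$$\|\Lambda(D_1\Gamma_*D_2^\top)\|_2\lesssim\sum_{(u,w)}(\tau^6+\lambda u)(\tau^6+\lambda w)\lesssim\tau^6(\tau^6+\lambda n^{\vartheta/4})\log n\lesssim r,$$
since $\lambda\le n^{-2\vartheta}$. ∎

### Proof of Theorem 4.2

Write $\mathsf H^2(P,P')=\int(\sqrt{dP}-\sqrt{dP'})^2$. This quantity is jointly convex, subadditive over products, and does not increase under marginalization. If $\mathsf H^2\le1/4$, the two error probabilities of any test sum to at least $1/2$ (Tsybakov, 2009, Chapter 2). For each term of (1), we construct two laws or mixtures this close that a more accurate estimator would distinguish.

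We may take the point of nonzero curvature to be $o$. Indeed, the loss and the condition on $\Gamma$ do not depend on $o$. The means below have Hölder constants $O(c)$ in either chart, where $c>0$ is a constant that we choose small.

We use the uniform design, and the radius $\varrho$, noise $\varepsilon$ and laws $P_{p,z}$ of Lemma S.2.2. Part (a) of that lemma shows that every law below has the stated Fréchet mean and satisfies Assumption 4.2. Choose orthonormal $v_1,v_2$ and a unit vector $v$ such that $R_0=R_o(v_1,v_2)$ satisfies $R_0v\ne0$. The variables $\xi_i$, $\xi_{ij}$ and $\omega_l$ are independent fair signs.

*Step 1. The first term.* Let $\mu\equiv o$ and $Z_i(x)=\varrho B_i\xi_iv$. The $B_i$ are independent Bernoulli variables with parameter either $1/2$ or $1/2+cn^{-1/2}$. The two laws have $\mathsf H^2\lesssim c^2$, while their constant covariances differ by $c\varrho^2n^{-1/2}$. This proves the lower bound $1/n$ for both squared losses.

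*Step 2. The second term.* Let $b=(nm^2)^{-1/(2\beta+2)}$. We may assume $mb\le1$, since otherwise $b^\beta\le n^{-1/2}$. Take a smooth $\phi_0\ge0$ supported in $[-1,1]$ with $\phi_0(0)=1$, and put
$$\phi(x)=cb^{\beta/2}\{\phi_0((x-s)/b)+\phi_0((x-t)/b)\}.$$
Both hypotheses have $\mu\equiv o$. Under the first, $Z_i=\xi_i\phi v$ and the errors are $\varepsilon_{ij}$. Under the second, $Z_i=0$ and the errors are $\varepsilon_{ij}+\xi_{ij}\phi(T_{ij})v$. Both satisfy Assumption 4.3, and their covariances at $(s,t)$ differ by at least $c^2b^\beta$.

Condition on the times of one subject, and let $N_0$ count those in the support of $\phi$. If $N_0\le1$, the two laws coincide. Otherwise, by Lemma S.2.2(c), each has squared Hellinger distance $O(c^4b^{2\beta}N_0^2)$ from $P_{o,0}^{\otimes m}$. Also
$$\mathbf E(N_0^21_{N_0\ge2})\le2\,\mathbf E\{N_0(N_0-1)\}\lesssim m^2b^2.$$
The full laws therefore have $\mathsf H^2\lesssim c^4nm^2b^{2\beta+2}=c^4$. This proves the pointwise bound $b^{2\beta}$.

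*Step 3. The third term.* Put $N=nm$. By Step 1, we may assume that $\alpha<5/4$ and that $N$ is large. For this step and the next, set
$$\tau=N^{-\alpha/(8\alpha+5)},\qquad h=\tau^{5/\alpha},\qquad k=\lceil\tau^{-4}\rceil,$$
so that $Nh=\tau^{-8}$. Choose a smooth loop $\zeta=\zeta_1v_1+\zeta_2v_2$, supported in $[1/4,3/4]$, with $\frac12\int(\zeta_1\zeta_2'-\zeta_2\zeta_1')=1$. For real $x$, define
$$\mu^\omega(x)=c\tau^5\sum_{l=1}^k\Big\{\omega_l\,\zeta\Big(\frac{x-s}h+l\Big)+\omega_{-l}\,\zeta\Big(\frac{s-x}h+l\Big)\Big\}.$$
Since $\tau^5=h^\alpha$, its restriction to $[0,1]$ belongs to $\mathcal H(\alpha,L)$. Whatever the signs, the curve makes $k$ loops of area $c^2\tau^{10}$ before $s$, and $k$ loops of the opposite area after $s$.

Let $U^\omega$ be transport along this curve from time $s-kh$. Apply Lemma 4.1(b) with $\gamma\equiv o$, so that $Q=(U^\omega)^\top$. Each loop contributes $\pm c^2\tau^{10}R_0+O(c^3\tau^{15})$ to $\int\Omega$, and $\int|\Omega|\lesssim c^2\tau^6$. By (3) and the skew-symmetry of $R_0$,
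$$U^\omega(s)=I-kc^2\tau^{10}R_0+O(c^3\tau^{11}),\tag{S.8}$$
and
$$|U^\omega(x)-I|\lesssim c^2\tau^6\,1_{|x-s|\le kh}+c^3\tau^{11}.\tag{S.9}$$

Under the null hypothesis, let $\mu\equiv o$ and $Z_i(x)=\varrho\xi_iv$. Under the alternative, draw $\omega$ and let $\mu=\mu^\omega$ and $Z_i(x)=\varrho\xi_iU^\omega(x)v$. In every case $\Gamma$ is constant.

Let $\Pi=I-vv^\top$. Under the null, $\Pi\mathcal C(s,t)=0$. Under each alternative, (S.8) and $R_0v\perp v$ give $|\Pi\mathcal C(s,t)|\gtrsim c^2\tau^6$. All these laws have $\mu(s)=o$. Transport in the first argument is thus the identity matrix, while transport in the second is right multiplication by an orthogonal matrix. Hence every estimator satisfies
$$\big|\,|\Pi\hat A|-|\Pi\mathcal C(s,t)|\,\big|\le\mathcal L\{\hat A,\mathcal C(s,t)\}.$$
A loss smaller than a suitable constant times $c^2\tau^6$ would therefore identify the hypothesis.

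To bound the Hellinger distance, reveal all times and all $\xi_i$. Given these and $\omega$, the responses are independent. Introduce an intermediate mixture over $\omega$, in which $Y_{ij}$ has law $P_{\mu^\omega(T_{ij}),\,\varrho\xi_iv}$. By Lemma S.2.2(b) and (S.9), its squared distance from the alternative is at most a constant times
$$N(c^4kh\tau^{12}+c^6\tau^{22})\lesssim c^4.$$
Here we used $Nkh\asymp\tau^{-12}$ and $N=\tau^{-8-5/\alpha}\le\tau^{-18}$.

Given the revealed variables, the intermediate mixture factorizes over the $2k$ loop intervals and agrees with the null elsewhere. Let $N_l$ count the observations in the $l$th interval. Lemma S.2.2(c) bounds its squared distance from the null by a constant times
$$c^4\tau^{20}\sum_l\mathbf EN_l^2\lesssim c^4\tau^{20}k(Nh)^2\lesssim c^4.$$
For small $c$, the triangle inequality and the testing bound give pointwise risk at least a constant times $\tau^{12}=N^{-12\alpha/(8\alpha+5)}$.

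*Step 4. Integrated loss.* Place $\lfloor1/(2kh)\rfloor$ disjoint windows of length $2kh$ in $[0,1]$. Independently in each window, with probability $1/2$ insert the random loops of Step 3, and otherwise keep the mean at $o$. Let $Z_i=\varrho\xi_iU_\mu v$. This defines a prior on $\mathscr F(\alpha,\beta)$.

Fix one window and condition on the others. By (S.9), the transport $v'$ of $v$ to its left end satisfies $|v'-v|\lesssim\tau^{11}/(kh)\le\tau^5$. Thus $|R_0v'|$ is bounded below.

Inserting the loops leaves the mean outside the window unchanged, and changes the transported vector there by $O(c^3\tau^{11})$. The Hellinger bounds of Step 3 therefore apply, with the transported vector of the loop-free hypothesis in place of $v$.

Take any $s$ in the middle half of the window and outside the supports of the loops. These points have measure of order $kh$. At each of them, $\mu(s)=o$ and the net number of loops completed within the window is at least $k/2-1$. The separation argument of Step 3, with $\Pi=I-v'v'^\top$, gives Bayes risk at least a constant times $\tau^{12}$ at $(s,t)$, for every $t$. Integrating and summing over the windows proves the claim. ∎

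### Proof of Corollary 4.1

Sufficiency in (a) was shown after (1). For necessity, take $m\asymp n^{1/(2\beta)}$. The first two terms of (1) are then of order $(nm)^{-\beta/(2\beta+1)}$, and the third is of larger order if $\alpha<5\beta/(4\beta+6)$.

Part (b) follows by comparing each term with $n^{-1/2}$. Part (c) follows from (a) and the inequality $6\alpha/(8\alpha+5)>1/3$. ∎

### Proof of Theorem 4.3

For bounded tensors $A\in\mathbb L(p,q)$ and $A'\in\mathbb L(p',q')$ based in $\mathcal K_1$, put
$$\mathfrak D(A,A')=\mathcal L(A,A')+d_{\mathcal M}^2(p,p')+d_{\mathcal M}^2(q,q').$$
This is symmetric, and Lemma 4.1(a) gives $\mathfrak D(A,A'')\lesssim\mathfrak D(A,A')+\mathfrak D(A',A'')$. Theorem 4.1 and Proposition 4.1 give $\mathbf E\,\mathfrak D\{\hat{\mathcal C}(s,t),\mathcal C(s,t)\}\lesssim r$, since $\tau^8\le r$.

Split the subjects into an odd number $G\asymp\log n$ of blocks of size $\lfloor n/G\rfloor$. Write $r_1=r(n/\log n,m)$. At a fixed $(s,t)$, compute the estimator on each block. Select the one whose median $\mathfrak D$-distance to all $G$ estimates is smallest.

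By Markov's inequality, each estimate is within $O(r_1)$ of the target with probability at least $3/4$. By Hoeffding's inequality, a majority are that close with probability at least $1-\exp(-G/8)$. On this event, the selected estimate has median distance $O(r_1)$. It is therefore within $O(r_1)$ of a member of that majority, and hence of the target.

Let $\beta_0=\min(\beta,1/2)$. The Hölder continuity of $\mu$, $U_\mu$ and $\Gamma$ gives
$$\mathfrak D\{\mathcal C(s,t),\mathcal C(s',t')\}\lesssim(|s-s'|+|t-t'|)^{\beta_0}.$$
Apply the selection on a grid of mesh $n^{-1/\beta_0}$, and extend it by nearest neighbors. If $G$ is a large multiple of $\log n$, a union bound gives uniform $\mathfrak D$-error $O(r_1)$ with probability at least $1-1/n$.

Let $\check\mu(s)$ be the first base point of the resulting estimate at $(s,s)$. Define $\check{\mathcal C}(s,t)$ by transporting the estimate at $(s,t)$ to $(\check\mu(s),\check\mu(t))$. On the same event, all base points involved are within $O(r_1^{1/2})$ of their targets. By Lemma 4.1(a), this transport adds $O(r_1)$ to the loss. The complementary event contributes $O(1/n)$ to the squared risk. ∎

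## S.2. Technical Lemmas

**Lemma S.2.1 (Bin means).** Suppose Assumption 4.2 holds. Let $Y_1,\dots,Y_k$ be independent, with $Y_i$ distributed as $Y(t_i)$. Suppose $p\in\mathcal K$ and $|\mu(t_i)-p|\le\Delta$ for all $i$. Let $\tilde p$ be a measurable minimizer over $\mathcal K_1$ of $F_k(y)=k^{-1}\sum_id_{\mathcal M}^2(y,Y_i)$. Then
$$\|\tilde p-p\|_\ell\lesssim\Delta+k^{-1/2},\qquad|\mathbf E\tilde p-p|\lesssim\Delta+k^{-1}.$$

*Proof.* We may assume $\Delta\lesssim1$. Let $\bar F=\mathbf EF_k$, and let $W$ be the $C^2$ norm of $F_k-\bar F$ after the cutoff. Apply (S.1) in a Sobolev space of order greater than $d/2+2$. Sobolev embedding gives $\|W\|_\ell\lesssim k^{-1/2}$.

At $\mu(t_i)$, Assumption 4.2 forces the gradient of $F(\cdot,t_i)$ to vanish and its Hessian to be uniformly positive definite. It also gives, for constants $c,C>0$,
$$\bar F(y)-\bar F(p)\ge c|y-p|^2-C\Delta^2,\qquad y\in\mathcal K_1.$$
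Since $F_k(\tilde p)\le F_k(p)$, we obtain $|\tilde p-p|^2\lesssim\Delta^2+W|\tilde p-p|$. Hence $|\tilde p-p|\lesssim\Delta+W$, which proves the first bound.

Let $\Sigma$ be the average of those Hessians. It is deterministic and has a bounded inverse, and $\nabla^2F_k(p)=\Sigma+O(\Delta+W)$. If $\tilde p$ is interior to $\mathcal K_1$, expanding $\nabla F_k(\tilde p)=0$ gives
$$\nabla F_k(p)+\Sigma(\tilde p-p)=O\{(\Delta+W)^2\}.$$
If $\tilde p$ is on the boundary, then $\Delta+W$ is bounded below, and the same relation holds by boundedness. Take expectations and use $\nabla\bar F(p)=O(\Delta)$. ∎

**Lemma S.2.2 (A smooth family of observations).** Let $\varrho>0$ be sufficiently small. Let $\varepsilon$ have density $\psi^4$, where $\psi\ge0$ is smooth, even and supported in the ball of radius $\varrho$. For $\theta=(p,z)$ with $|p|,|z|\le\varrho$, let $P_\theta$ be the law of $\mathrm{Exp}_p(z+\varepsilon)$.

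(a) Suppose $|p|\le\varrho$, $d_{\mathcal M}(Y,p)\le2\varrho$ and $\mathbf E\,\mathrm{Log}_pY=0$. Then $Y\in\mathcal K$ and, for all $y\in\mathcal M$,
$$\mathbf E\,d_{\mathcal M}^2(y,Y)-\mathbf E\,d_{\mathcal M}^2(p,Y)\ge\kappa\,d_{\mathcal M}^2(y,p).$$

(b) $\mathsf H^2(P_\theta,P_{\theta'})\lesssim|\theta-\theta'|^2$.

(c) If all $\theta_l\pm\Delta_l$ are admissible parameters, then, uniformly in the number of factors,
$$\mathsf H^2\Big(\tfrac12\bigotimes_lP_{\theta_l+\Delta_l}+\tfrac12\bigotimes_lP_{\theta_l-\Delta_l},\ \bigotimes_lP_{\theta_l}\Big)\lesssim\Big(\sum_l|\Delta_l|^2\Big)^2.$$

*Proof.* (a) When all points are close to $o$, the Riemannian Hessian of $d_{\mathcal M}^2(\cdot,Y)$ is at least $2\kappa I$, because $\kappa<1$. The expected gradient at $p$ is zero. This proves the inequality for $d_{\mathcal M}(y,p)\le\varrho_1$, where $\varrho_1>0$ does not depend on the small radius $\varrho$. For other $y$, the triangle inequality bounds the left side below by $(1-4\varrho/\varrho_1)\,d_{\mathcal M}^2(y,p)$. This suffices for small $\varrho$.

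(b) The coordinate density of $P_\theta$ is $g_\theta^4$, where
$$g_{p,z}(y)=\psi(\mathrm{Log}_py-z)\,|\det\partial_y\mathrm{Log}_py|^{1/4}.$$
This function is nonnegative and jointly smooth on a neighborhood of the parameter set, with support in a fixed compact set. The Lipschitz continuity of $\theta\mapsto g_\theta^2$ in $L^2$ proves (b).

(c) Put $g_l(u)=g_{\theta_l+u\Delta_l}(y_l)$, $G(u)=\prod_lg_l(u)$ and $\sigma=\sum_l|\Delta_l|^2$. Primes denote derivatives in $u\in[-1,1]$.

Under the density $G(u)^4$, the variables $a_l=g_l'/g_l$ are independent and centered. With $b_l=g_l''/g_l$, we have
$$\mathbf Ea_l^4\le\int(g_l')^4\lesssim|\Delta_l|^4,\qquad\mathbf Eb_l^2=\int g_l^2(g_l'')^2\lesssim|\Delta_l|^4.$$
Where $G>0$,
$$G'=G\sum_la_l,\qquad(G^2)''=G^2\Big\{4\Big(\sum_la_l\Big)^2+2\sum_l(b_l-a_l^2)\Big\}.$$
Both derivatives vanish where $G=0$, since $G$ is nonnegative. By (S.1),
$$\|G'\|_{L^4}^2+\|(G^2)''\|_{L^2}\lesssim\sigma.$$
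With $G_\pm=G(\pm1)$, it follows that
$$\|G_+-G_-\|_{L^4}^2\lesssim\sigma,\qquad\big\|\tfrac12(G_+^2+G_-^2)-G(0)^2\big\|_{L^2}\lesssim\sigma.$$
Finally, apply $\sqrt{A^2+B^2}-A\le B^2/(2A)$ with $A=(G_+^2+G_-^2)/2$ and $B=(G_+^2-G_-^2)/2$. Since $B^2\le A(G_+-G_-)^2$, we obtain
$$0\le\big\{\tfrac12(G_+^4+G_-^4)\big\}^{1/2}-\tfrac12(G_+^2+G_-^2)\le(G_+-G_-)^2.$$
The square root of the mixture density is therefore within $O(\sigma)$ of $G(0)^2$ in $L^2$, which proves (c). ∎
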